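# Empirical Bayes improvement with feedback and the optimal filter of an AR(1) signal

Claude

*Autonomous unpublished manuscript*

We consider sequential estimation, under squared loss, of a signal $\mu_i=\phi\mu_{i-1}+U_i$ from observations $Y_i\sim N(\mu_i,1)$. The coefficient $0<|\phi|<1$ is known, and the innovations $U_i$ are i.i.d. with an unknown nondegenerate law. Greenshtein, Mantzura and Ritov improve the Kalman filter by applying an empirical Bayes rule to its prediction residuals. We ask what happens when the improved estimate is also used to form the next prediction.

Without this feedback, the ratio of the risk to that of the optimal nonlinear filter is unbounded over innovation laws. With feedback, the long-run ratio is at most $C/(1-\phi^2)$ for every law, where $C$ is an absolute constant. No moments are assumed. As the optimal risk tends to zero, the worst-case ratio tends to exactly $1/(1-\phi^2)$, and no nonrandom or slowly learned correction rules achieve a smaller limit. The main tool is a bound on the risk of a modified Bayes rule under arbitrary shifts of the prior.

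*Keywords:* empirical Bayes; Fisher information; Kalman filter; nonlinear filtering; Tweedie's formula

## 1. Introduction

Suppose that we observe

$$
Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=\sum_{j=1}^p\phi_j\mu_{i-j}+U_i,\qquad i=1,\dots,n, \tag{1}
$$

where the $\varepsilon_i$ are standard normal, the innovations $U_i$ have a common law $H$, and all these variables are independent. Our main case is $p=1$, where we write $\phi=\phi_1$.

A *filter* $\hat{\boldsymbol\mu}=(\hat\mu_1,\dots,\hat\mu_n)$ estimates each $\mu_i$ from $Y_1,\dots,Y_i$. Its risk is $R_n(\hat{\boldsymbol\mu})=n^{-1}E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2$. Let $R_n^*$ be the risk of the optimal filter, which knows $H$ and in general has to carry an entire posterior distribution from one step to the next.

Greenshtein, Mantzura and Ritov [8] study estimators of the form

$$
\hat\mu_i=\tilde\mu_i+g_i(Z_i),\qquad Z_i=Y_i-\tilde\mu_i. \tag{2}
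$$

In their application to (1), $\tilde\mu_i$ is the Kalman predictor. The Kalman filter itself uses a linear $g_i$, and they replace it by a nonparametric empirical Bayes rule. The next prediction, however, is still computed from the unimproved Kalman estimates.

*Feedback filters.* We call (2) a feedback filter if its predictor is built from its own past output:

$$
\tilde\mu_i=\sum_{j=1}^p\phi_j\hat\mu_{i-j}. \tag{3}
$$

Our question is how close such a filter comes to $R_n^*$. The estimator $Y_i$ has risk 1, so a bounded ratio of risks is a real requirement only when $R_n^*$ is small. This happens, for instance, when the innovations are sparse or take well separated values.

### 1.1. Examples

In both examples $p=1$ and $0<|\phi|<1$.

**Example 1.1.** Let $U_i=\pm A$ with equal probabilities, where $A$ is large. The innovations can be read off with very few mistakes, so $R_n^*$ is tiny. The Kalman filter sees only their large variance, and predicts $\tilde\mu_i\approx\phi Y_{i-1}$. Its prediction error is about $U_i-\phi\varepsilon_{i-1}$. A function of $Z_i$ can identify $U_i$, but it cannot separate $\phi\varepsilon_{i-1}$ from $\varepsilon_i$. Hence the risk of the improved Kalman filter stays away from zero.

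**Example 1.2.** Let $U_i=A$ with a small probability $\pi$, and $U_i=0$ otherwise, where

$$
A^2=2\beta\log(1/\pi),\qquad \frac1{1+\phi^2}<\beta<1. \tag{4}
$$

A jump of this size cannot be detected from one observation, as in the sparse priors of Donoho et al. [5]. It can be detected from two. The optimal filter therefore pays $A^2$ for each jump. A feedback filter misses the jump, retains almost no evidence of it, and pays $A^2(1+\phi^2+\phi^4+\cdots)$. We will show that, when the optimal risk is small, no innovation law is asymptotically worse for feedback than this one.

### 1.2. The main ideas

Let $U\sim H$ and $\varepsilon\sim N(0,1)$ be independent, and define the one-observation Bayes risk

$$
m=m(U)=\inf_g E\{g(U+\varepsilon)-U\}^2 .
$$

We also write it as $m(H)$. A statistician who is told $\mu_1,\dots,\mu_{i-1}$ must still estimate $U_i$ from $U_i+\varepsilon_i$. Therefore

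$$
R_n^*\ge m. \tag{5}
$$

For a feedback filter, put $e_i=\mu_i-\hat\mu_i$ and $\nu_i=\mu_i-\tilde\mu_i$. Then

$$
Z_i=\nu_i+\varepsilon_i,\qquad \nu_i=U_i+V_i,\qquad V_i=\sum_j\phi_je_{i-j},
$$

and $V_i$ is independent of $(U_i,\varepsilon_i)$. Past errors thus act as an unknown shift of the prior $H$. Write $g(z)=z+\psi(z)$. The risk of this rule under a shift $t$ is

$$
r(\psi,t)=E\{\varepsilon+\psi(U+t+\varepsilon)\}^2 .
$$

Our key result is that, for every nondegenerate $H$, a single rule satisfies

$$
r(\psi,t)\le Cm+t^2\qquad\text{for all }t. \tag{6}
$$

Under this rule each step adds at most $Cm$ to the mean squared error and does not amplify the inherited error. Summing a geometric series gives $Cm/(1-\phi^2)$, which we compare with (5).

The coefficient 1 of $t^2$ is what allows every $|\phi|<1$ to be covered. It does not come from a Lipschitz bound: in Example 1.1 the Bayes rule is $A\tanh(Az)$, whose slope at zero is $A^2$.

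Since one rule serves for all shifts, we need not know $H$ or the law of $V_i$. It is enough to learn a rule that does as well as each fixed rule on the residuals that the filter actually produces.

*Earlier work.* The idea of putting the score of the prediction residual inside the Kalman recursion is due to Masreliez [13]. Related recursions are the score-driven models of Creal, Koopman and Lucas [3], which Hansen and Tong [9] connect with Tweedie's formula. Donker van Heel et al. [4] bound the tracking error of such recursions under moment conditions.

Goggin [7] and Banerjee and Gurvich [1] prove asymptotic optimality of score-corrected Kalman filters in scaling regimes where the innovations average out. Their corrections exploit non-Gaussian observation noise, and reduce to the Kalman filter in (1). The guarantees in [8] allow far more general signals than (1), but they compare estimators that share a given predictor. When $H$ is known, the optimal filter can be approximated by propagating a density on a grid (Kitagawa [11]).

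We know of no earlier bound on the ratio to $R_n^*$ for a recursion of the form (2)–(3) that holds over all innovation laws.

### 1.3. The ideal rule and its empirical Bayes version

For a law $G$, let $f_G(z)=\int\varphi(z-u)\,dG(u)$ and $\psi_G=f_G'/f_G$. Here $\varphi$ is the standard normal density, and $\bar\Phi$ will denote its upper tail. If $\nu\sim G$ and $Z=\nu+\varepsilon$, Tweedie's formula states that

$$
E(\varepsilon\mid Z)=-\psi_G(Z). \tag{7}
$$

Thus $z+\psi_G(z)$ is the Bayes rule. It is nondecreasing, since its derivative is the posterior variance. Its risk is $m(G)=1-I(f_G)$, where $I$ is Fisher information (Brown [2]). None of this requires moments of $G$.

The *ideal feedback filter* $\boldsymbol\mu^F$ is (2)–(3) with $g_i(z)=z+\psi_{G_i}(z)$, where $G_i$ is the marginal law of $\nu_i$. These rules are nonrandom and are defined recursively from $H$.

The *empirical Bayes feedback filter* $\hat{\boldsymbol\mu}^F$ uses $g_i(z)=z+\hat\psi_i(z)$, where $\hat\psi_1=0$ and

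$$
\hat\psi_{i+1}(z)=\hat\psi_i(z)-n^{-1/2}\{\hat\psi_i(Z_i)+z-Z_i\}\,e^{-(z-Z_i)^2/2}. \tag{8}
$$

This is online gradient descent [16], in its kernel form [12], applied to Stein's unbiased risk estimate [15], or equivalently to Hyvärinen's score matching loss [10]. It makes no use of $H$.

### 1.4. The rest of the paper

Section 2 lists the assumptions. Section 3 states a stronger form of (6) as Theorem 2 and bounds the risk of $\boldsymbol\mu^F$. Section 4 shows that $\hat{\boldsymbol\mu}^F$ satisfies the same bounds as $n\to\infty$. Section 5 returns to the two examples, proves the lower bounds, and obtains the exact worst-case ratio in Corollary 9. Theorem 2 is proved in the Appendix.

## 2. Assumptions

The following assumptions hold throughout. The letter $C$ denotes absolute constants, which may change from line to line.

**Assumption 1.** Model (1) holds with known $\phi_1,\dots,\phi_p$, and $\mu_i=\hat\mu_i=0$ for $i\le0$. The law $H$ is not a point mass.

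Excluding point masses ensures that $m>0$. Otherwise $H$ is arbitrary. In particular, an intercept may be absorbed into it.

**Assumption 2.** The coefficients satisfy $\rho\le1$, where

$$
\rho=\max_{z\in\mathbb C,\ |z|=1}\Big|\sum_{j=1}^p\phi_jz^j\Big| .
$$

For $p=1$ we have $\rho=|\phi|$, so every stable AR(1) model and the random walk are covered. In general, $\sum|\phi_j|\le1$ suffices. This holds for all three models fitted in [8, Table 3]; their ARIMA(1,1,0) fit has $(\phi_1,\phi_2)=(0.4,0.6)$ in the notation of (1). Some stable autoregressions of higher order have $\rho>1$, and we make no claim about them.

By Parseval's identity, every feedback filter satisfies

$$
\sum_{i=1}^nV_i^2\le\rho^2\sum_{i=1}^ne_i^2. \tag{9}
$$

## 3. Feedback with a known innovation law

Call a pair $(a,c)$ of nonnegative numbers *attainable* if some bounded Borel function $\psi$ satisfies $r(\psi,t)\le a+ct^2$ for all real $t$.

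**Lemma 1.** *If $(a,c)$ is attainable and $c\rho^2<1$, then for every $n$,*

$$
R_n(\boldsymbol\mu^F)\le\frac a{1-c\rho^2}.
$$

**Proof.** The rule $g_i$ is Bayes for $\nu_i$, so $Ee_i^2\le1$. Since $V_i$ is independent of $(U_i,\varepsilon_i)$, we also have

$$
Ee_i^2\le E\,r(\psi,V_i)\le a+cEV_i^2.
$$

Average over $i$ and apply (9). □

**Theorem 2.** *Let $H$ be any nondegenerate law.*

(i) *The pair $(Cm,\,1-\sqrt m)$ is attainable, for an absolute constant $C$.*

(ii) *For every $\delta>0$ there is $m_\delta>0$, not depending on $H$, such that $((1+\delta)m,\,1+\delta)$ is attainable whenever $m\le m_\delta$.*

The proof is in the Appendix. The constant that it gives in (i) is very large, and we have not tried to reduce it. Part (i) has a consequence that does not involve time series.

**Corollary 3.** *If $U$ and $V$ are independent and $V$ has finite variance, then*

$$
m(U+V)\le C\,m(U)+\operatorname{Var}(V).
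$$

**Proof.** Translation does not change $m$, so take $EV=0$. If $U$ is degenerate, use a constant estimator. Otherwise $m(U+V)\le E\,r(\psi,V)$, and Theorem 2(i) applies. □

Since $m=1-I$, this bounds the Fisher information of a convolution from below. Stam's inequality [14] bounds it from above.

**Theorem 4.** *Under Assumptions 1–2, the following hold for every $n$.*

(i) *With $m/0=\infty$,*

$$
R_n(\boldsymbol\mu^F)\le C\min\Big\{\frac m{1-\rho^2},\ \sqrt m\Big\}.
$$

(ii) *If $\rho<1$ and $\delta>0$, there is $m_0(\rho,\delta)>0$ such that*

$$
R_n(\boldsymbol\mu^F)\le\frac{(1+\delta)m}{1-\rho^2}\qquad\text{whenever }m\le m_0(\rho,\delta).
$$

(iii) *If $p=1$ and $H$ has finite variance $q$, then $R_n(\boldsymbol\mu^F)\le R^K$, the steady-state risk of the Kalman filter.*

**Proof.** Parts (i) and (ii) follow from Lemma 1 and Theorem 2. For (i), note that

$$
1-(1-\sqrt m)\rho^2\ge\max\{1-\rho^2,\sqrt m\}.
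$$

For (iii), let $\alpha=1/(1+q+\phi^2R^K)$, which is less than 1. The Riccati equation can be written as

$$
R^K=a+\alpha^2\phi^2R^K,\qquad a=(1-\alpha)^2+\alpha^2q.
$$

The function $\psi(z)=-\alpha(z-EU)$ has $r(\psi,t)=a+\alpha^2t^2$. Let $\psi_M$ be $\psi$ clipped to $[-M,M]$. For every $M$,

$$
r(\psi_M,t)^{1/2}\le1+\alpha(1+q+t^2)^{1/2}.
$$

Also $r(\psi_M,t)\to r(\psi,t)$ as $M\to\infty$, uniformly for $t$ in bounded sets. Hence $(a+\delta,\alpha^2+\delta)$ is attainable for every $\delta>0$. Apply Lemma 1 and let $\delta\to0$. □

For $p=1$, no filter satisfies a bound of smaller order than (i) for all $H$. Indeed, if $H$ is normal, the Kalman filter is optimal and $q\ge m$. The Riccati equation gives

$$
q(1-R^K)=(1-\phi^2)R^K+\phi^2(R^K)^2,
$$

whence $R^K\ge\frac14\min\{m/(1-\phi^2),\sqrt m\}$. Thus, among innovation laws with a given $m$, the normal law is the hardest to filter, up to an absolute constant.

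## 4. Empirical Bayes feedback

We now drop the knowledge of $H$. The residuals depend on all the rules used earlier, so their mixing properties would be hard to check. The following argument does not need them.

**Lemma 5.** *If $(a,c)$ is attainable and $c\rho^2<1$, then*

$$
\limsup_{n\to\infty}R_n(\hat{\boldsymbol\mu}^F)\le\frac a{1-c\rho^2}.
$$

**Proof.** Let $\mathcal K$ be the reproducing kernel Hilbert space of $k_x(z)=e^{-(z-x)^2/2}$. The elements $k_x$ and $\partial_xk_x$ are orthonormal, and their inner products with $\chi\in\mathcal K$ are $\chi(x)$ and $\chi'(x)$. With $\eta=n^{-1/2}$, recursion (8) reads

$$
\hat\psi_{i+1}=\hat\psi_i-\eta d_i,\qquad d_i=\hat\psi_i(Z_i)k_{Z_i}+\partial_xk_x|_{x=Z_i}.
$$

For fixed $n$, the norms $\|\hat\psi_i\|_{\mathcal K}$ are bounded by a nonrandom constant. Since $\hat\psi_i(Z_i)=-e_i-\varepsilon_i$,

$$
E\|d_i\|_{\mathcal K}^2=1+E\hat\psi_i(Z_i)^2\le3+2Ee_i^2<\infty. \tag{10}
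$$

Put $\ell_i(\chi)=\chi(Z_i)^2+2\chi'(Z_i)$. For a fixed $\chi\in\mathcal K$, convexity gives

$$
\begin{aligned}
\ell_i(\hat\psi_i)-\ell_i(\chi)&\le2\langle d_i,\hat\psi_i-\chi\rangle_{\mathcal K}\\
&=\eta^{-1}\big(\|\hat\psi_i-\chi\|_{\mathcal K}^2-\|\hat\psi_{i+1}-\chi\|_{\mathcal K}^2\big)+\eta\|d_i\|_{\mathcal K}^2 .
\end{aligned}
$$

The noise $\varepsilon_i$ is independent of $(\nu_i,\hat\psi_i)$. Stein's identity therefore yields

$$
1+E\ell_i(\hat\psi_i)=Ee_i^2,\qquad 1+E\ell_i(\chi)=E\,r(\chi,V_i).
$$

Summing over $i$ and using (10), we obtain

$$
(1-2n^{-1/2})R_n(\hat{\boldsymbol\mu}^F)\le\frac1n\sum_{i=1}^nE\,r(\chi,V_i)+\frac{\|\chi\|_{\mathcal K}^2+3}{\sqrt n}. \tag{11}
$$

It remains to approximate the bounded function $\psi$ that attains $(a,c)$. Let

$$
h(x)=\sup_t\frac{f_H(x-t)}{1+t^2}.
$$

Because $\varphi(x-t)/(1+t^2)\le C/(1+x^2)$, the function $h$ is integrable. The span of the $k_x$ is dense in $L^2(h)$: if $F$ is orthogonal to all of them, the integrable function $Fh$ has zero convolution with $\varphi$, and hence vanishes.

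Given $\delta>0$, choose $\chi\in\mathcal K$ with $\int(\chi-\psi)^2h\le\delta^2$. By Minkowski's inequality,

$$
r(\chi,t)^{1/2}\le(a+ct^2)^{1/2}+\delta(1+t^2)^{1/2}\qquad\text{for all }t.
$$

Thus $r(\chi,t)\le a'+c't^2$, where $(a',c')\to(a,c)$ as $\delta\to0$. Insert this in (11) and apply (9). Then let $n\to\infty$ and $\delta\to0$, in that order. □

**Theorem 6.** *Under Assumptions 1–2, all three bounds of Theorem 4 hold with $R_n(\boldsymbol\mu^F)$ replaced by $\limsup_nR_n(\hat{\boldsymbol\mu}^F)$. In particular, if $\rho<1$, then for every nondegenerate $H$,*

$$
\limsup_{n\to\infty}\frac{R_n(\hat{\boldsymbol\mu}^F)}{R_n^*}\le\frac C{1-\rho^2}.
$$

**Proof.** Use Lemma 5 in place of Lemma 1 in the proof of Theorem 4, and then apply (5). □

The limit is taken with $H$ fixed. The constant does not depend on $H$, but the time needed to learn the rule does.

## 5. Lower bounds

In this section $p=1$ and $0<|\phi|<1$. We first show that a linear predictor cannot replace feedback.

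**Example 1.1 (concluded).** For $U=\pm A$,

$$
A^2\bar\Phi(A)\le m\le4A^2\bar\Phi(A). \tag{12}
$$

The upper bound is the risk of $A\operatorname{sign}(z)$. For the lower bound, any rule fails to have the sign of $U$ with probability at least $\bar\Phi(A)$, and then errs by at least $A$. By Theorem 4, $R_n^*\le Cm/(1-\phi^2)$, which tends to zero as $A\to\infty$.

**Proposition 7.** *In Example 1.1, let $A\to\infty$. The following bounds for the estimator* (2) *hold uniformly in $i\ge2$ and in the rules $g_i$.*

(i) *If $\tilde\mu_i$ is the Kalman predictor, and $g_i$ depends only on $H$ and $\boldsymbol\mu$, then*

$$
E(\hat\mu_i-\mu_i)^2\ge\frac{\phi^2}{1+\phi^2}-o(1).
$$

(ii) *If $\tilde\mu_i$ is any affine function of $Y_1,\dots,Y_{i-1}$ with nonrandom coefficients, and $g_i$ is nonrandom, then*

$$
E(\hat\mu_i-\mu_i)^2\ge m^{\phi^2+o(1)}.
$$

*In both cases $R_n(\hat{\boldsymbol\mu})/R_n^*\to\infty$, uniformly in $n\ge2$.*

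Part (i) includes the ideal rule $\delta_{\boldsymbol\mu}$ that the method of [8] approximates.

**Proof.** Let $w$ be the coefficient of $Y_{i-1}$ in $\tilde\mu_i$. Given $\boldsymbol\mu$ and $\varepsilon_1,\dots,\varepsilon_{i-2}$, the prediction error $\mu_i-\tilde\mu_i$ is normal with variance $w^2$. The risk is therefore at least $w^2/(1+w^2)$. For the Kalman predictor, $w/\phi$ is the previous Kalman gain, which lies between $A^2/(1+A^2)$ and 1. This proves (i).

In (ii), the same bound gives $1/(1+A^2)$ when $|w|\ge1/A$, which suffices. Suppose that $|w|<1/A$. The prediction error is the sum of $(\phi-w)U_{i-1}$ and a variable independent of it. Conditioning on the latter bounds the risk below by $m((\phi-w)U)$. By (12), this is

$$
\exp\{-(1+o(1))\phi^2A^2/2\}=m^{\phi^2+o(1)}.\qquad\square
$$

We turn to the factor $1/(1-\phi^2)$. Some restriction on the rules is needed here, since a rule that depends freely on the past can reproduce the optimal filter. Call the rules $g_i$ *slowly learned* if, for every fixed $k\ge1$, there are rules $g_i^{(k)}$ determined by $Y_1,\dots,Y_{i-k}$ such that

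$$
\frac1n\sum_{i=1}^nP\big(\|g_i-g_i^{(k)}\|_\infty>1\big)\to0. \tag{13}
$$

Nonrandom rules qualify. So do the rules (8), with $g_i^{(k)}=g_{\max(1,i-k+1)}$. To see this, note that each update has supremum norm at most $n^{-1/2}\|d_i\|_{\mathcal K}$. The average of $E\|d_i\|_{\mathcal K}^2$ is bounded, by (10) and by (11) with $\chi=0$.

**Theorem 8.** *In Example 1.2, fix $\beta$ as in* (4) *and let $\pi\to0$. Then*

$$
\sup_nR_n^*\le(1+o(1))\pi A^2 .
$$

*Every feedback filter with slowly learned rules satisfies*

$$
\liminf_{n\to\infty}R_n(\hat{\boldsymbol\mu})\ge(1-o(1))\frac{\pi A^2}{1-\phi^2},
$$

*where the $o(1)$ term does not depend on the filter.*

**Proof.** *The optimal filter.* Choose $\delta>0$ such that

$$
4\delta<\min\{|\phi|,1-|\phi|\},\qquad \beta\{(1-2\delta)^2+(|\phi|-2\delta)^2\}>1.
$$

Choose $k$ with $|\phi|^k/(1-|\phi|)\le\delta/2$, and set

$$
\hat U_i=A\,\mathbf 1\{|Y_i-A|\le\delta A,\ |Y_{i+1}-\phi A|\le\delta A\}.
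$$

Jumps before time $i-k$ contribute at most $\delta A/2$ to each of $\mu_i$ and $\mu_{i+1}$. Consider the number of jumps at times $i-k,\dots,i+1$.

- If there is none, $\hat U_i\ne U_i$ requires $|\varepsilon_i|\ge(1-2\delta)A$ and $|\varepsilon_{i+1}|\ge(|\phi|-2\delta)A$. This has probability $o(\pi)$.
- There is exactly one with probability $O(\pi)$. A mistake then requires $\max(|\varepsilon_i|,|\varepsilon_{i+1}|)\ge\delta A/2$, which has probability $o(1)$.
- There are two or more with probability $O(\pi^2)$.

Hence $P(\hat U_i\ne U_i)=o(\pi)$, uniformly in $i$. The estimator $\sum_{j=1}^{i-1}\phi^j\hat U_{i-j}$ of $\mu_i$ uses only $Y_1,\dots,Y_i$. By Minkowski's inequality, its root mean squared error is at most $A\sqrt\pi+o(A\sqrt\pi)$.

*Feedback filters.* Fix a new integer $k$ and a new $\delta>0$, so small that $\delta'=2\delta/(1-|\phi|)$ satisfies $(1+\delta')^2\beta<1$. We need only consider those $n$ for which $R_n=R_n(\hat{\boldsymbol\mu})\le\pi A^2/(1-\phi^2)$. Below, averages are over $i$, and $n\to\infty$ before $\pi\to0$.

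We first show that a small risk forces most rules to ignore shifts of size $A$. Write $\check g_i=g_i^{(k+1)}$, and define

$$
s_i(x)=\int\mathbf 1\{|\check g_i(z)|>\delta A\}\varphi(z-x)\,dz,\qquad
Q_i=\Big\{\min_{|x|\le1}s_i(x)\le\pi A\Big\}.
$$

Since $\varepsilon_i$ is independent of $(\nu_i,\check g_i)$ and $e_i=\nu_i-g_i(Z_i)$,

$$
\begin{aligned}
\pi A\,P(Q_i^c,\,|\nu_i|\le1)&\le P(|\check g_i(Z_i)|>\delta A,\,|\nu_i|\le1)\\
&\le\frac{Ee_i^2}{(\delta A-2)^2}+P(\|g_i-\check g_i\|_\infty>1).
\end{aligned}
$$

The average of the right side is $O(\pi)$. The average of $P(|\nu_i|>1)$ is at most $\pi+R_n$. Hence the average of $P(Q_i^c)$ is $o(1)$. On $Q_i$, the Neyman–Pearson lemma gives

$$
\sup_{|x|\le(1+\delta')A}s_i(x)\le\bar\Phi\big(\bar\Phi^{-1}(\pi A)-(1+\delta')A-1\big)=o(1), \tag{14}
$$

because $\bar\Phi^{-1}(\pi A)\sim A/\sqrt\beta$.

Next we follow the filter after an isolated jump. For $i\le n-k$, put

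$$
S_i=\{|e_{i-1}|\le1\}\cap Q_i\cap\dots\cap Q_{i+k},\qquad
J_i=\{U_i=A,\ U_{i+1}=\dots=U_{i+k}=0\}.
$$

The event $S_i$ is determined before time $i$, so it is independent of $J_i$. Its average probability is $1-o(1)$.

Call step $l$ *quiet* if $|\check g_l(Z_l)|\le\delta A$ and $\|g_l-\check g_l\|_\infty\le1$. On $S_i\cap J_i$, if $j\le k$ and steps $i,\dots,i+j$ are quiet, induction gives

$$
|e_{i+j}-\phi^jA|\le\frac{\delta A+2}{1-|\phi|}\le\delta'A .
$$

In particular, $|\nu_l|\le(1+\delta')A$ up to and including the first step in $[i,i+k]$ that is not quiet. By (13) and (14), the average probability that $S_i\cap J_i$ occurs and all $k+1$ steps are quiet is $(1-o(1))\pi$.

The windows $[i,i+k]$ for which $J_i$ occurs are disjoint. Consequently

$$
\liminf_nR_n\ge(1-o(1))\,\pi A^2\sum_{j=0}^k(|\phi|^j-\delta')_+^2 .
$$

Since $\delta$ can be arbitrarily small and $k$ arbitrarily large, the proof is complete. □

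In Example 1.2 we have $m\le\pi A^2\to0$. Combining Theorems 6 and 8 with (5) answers the question of the Introduction.

**Corollary 9.** *Let $p=1$ and $0<|\phi|<1$. For nondegenerate $H$, put $\Gamma(H)=\limsup_nR_n(\hat{\boldsymbol\mu}^F)/R_n^*$. Then*

$$
\frac1{1-\phi^2}\le\sup_H\Gamma(H)\le\frac C{1-\phi^2},
\qquad
\lim_{x\downarrow0}\ \sup_{H:\,m(H)\le x}\Gamma(H)=\frac1{1-\phi^2}.
$$

*No feedback filter with slowly learned rules has a smaller limit, even if it knows $H$.*

## Appendix: Proof of Theorem 2

The function $\psi=0$ has $r(\psi,t)=1$, which proves (i) when $m$ exceeds any given absolute constant. We may therefore take $m$ small. All $o(\cdot)$ terms refer to $m\to0$ and are uniform in $H$ and $t$. Our constructions commute with the reflection $U\mapsto-U$, so it suffices to consider $t\ge0$.

We use a level $\lambda$ satisfying

$$
\lambda^2=(2+o(1))\log(1/m),\qquad\varphi(\lambda)\le m.
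$$

It is specified separately for the two parts. Let $\bar\psi$ be $\psi_H$ clipped to $[-\lambda,\lambda]$. Then $D(x)=x+\bar\psi(x)$ is a limited translation rule in the sense of Efron and Morris [6]. It is nondecreasing, being the median of three nondecreasing functions. Define the random nondecreasing function

$$
\Delta(w)=D(U+w)-U,\qquad\text{so that}\quad|\Delta(w)-w|\le\lambda .
$$

Under $P_t$ and $E_t$, let $W=t+\varepsilon$, and abbreviate $\Delta(W)$ to $\Delta$. Then

$$
r(\bar\psi,t)-t^2=E_t(\Delta^2-2t\Delta). \tag{15}
$$

By (7) and Jensen's inequality, for $j=1,2$,

$$
E(|\psi_H(U+\varepsilon)|-\lambda)_+^j\le E(|\varepsilon|-\lambda)_+^j\le2j\varphi(\lambda)\lambda^{-j-1}=o(m).
$$

The error of the unclipped rule has mean 0 and second moment $m$. Together with monotonicity, this gives

$$
E_0\Delta^2\le(1+o(1))m\le2m,\qquad E_t\Delta\ge E_0\Delta\ge-m. \tag{16}
$$

On $\{W\le b\}$ the likelihood ratio of $P_t$ to $P_0$ is at most $e^{tb-t^2/2}$. Hence, if $0\le F(U,W)\le(|W|+\lambda)^2$ and $0\le t\le b\le2\lambda$,

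$$
E_tF\le e^{tb-t^2/2}E_0F+C\lambda^2e^{-(b-t)^2/2}. \tag{17}
$$

### Part (ii)

Take $\lambda^2=2\log(1/m)$ and $\psi=\bar\psi$. By (16),

$$
-2tE_t\Delta\le2tm\le\sqrt m\,(m+t^2).
$$

There are three ranges of $t$.

- If $t\le\lambda^{-2}$, then (17) with $b=2\lambda$ gives $E_t\Delta^2\le(1+o(1))m$.
- If $\lambda^{-2}\le t\le\lambda-\sqrt\lambda$, then (17) with $b=\lambda$ gives $E_t\Delta^2\le C\lambda^2e^{-\lambda/2}=o(t^2)$.
- If $t\ge\lambda-\sqrt\lambda$, then $r(\bar\psi,t)\le(1+\lambda)^2\le(1+o(1))t^2$.

In view of (15), $r(\bar\psi,t)\le(1+o(1))(m+t^2)$ in all three ranges.

### Part (i)

The clipped rule may amplify a shift slightly, by assigning the observation to the wrong part of the support of $H$. We compensate by moving the estimate toward the observation in a zone that, for most values of $U$, is reached before such mistakes begin.

Let $K$ and $L$ be large absolute constants, chosen in Step 3. The constants $C_0$ and $C_1$ below do not depend on them. Define $\lambda>1$, $b$ and $\kappa$ by

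$$
\lambda\varphi(\lambda)=Lm,\qquad b=\lambda+K/\lambda,\qquad\kappa=\lambda/100 .
$$

For small $m$,

$$
\varphi(b)\ge\frac{e^{-K}Lm}{2\lambda},\qquad\bar\Phi(b)\ge\frac{e^{-K}Lm}{4\lambda^2}. \tag{18}
$$

Set

$$
B=\{x:\ |\bar\psi(x)|\ge0.8\lambda,\ |x-D(D(x))|>\lambda\},\qquad
\psi_1=(1-0.1\cdot\mathbf 1_B)\bar\psi .
$$

Let $\Delta_1=W+\psi_1(U+W)$. Identity (15) holds for $\psi_1$ and $\Delta_1$, and

$$
|\Delta_1-\Delta|\le0.1\lambda\,\mathbf 1_B(U+W).
$$

In Steps 1–3 we show that

$$
r(\psi_1,t)\le Cm+\{1+o(\sqrt m)\}t^2 . \tag{19}
$$

This is immediate for $t\ge\lambda+1$, since $|\psi_1|\le\lambda$.

*Step 1: the set $B$ is rarely visited when $t=0$.* For $x,y>0$, monotonicity gives

$$
E_0\Delta^2\ge y^2\bar\Phi(x)\{P(\Delta(x)>y)+P(\Delta(-x)<-y)\}.
$$

Therefore

$$
P\Big(\sup_{|w|\le x}|\Delta(w)|>y\Big)\le\frac{2m}{y^2\bar\Phi(x)}. \tag{20}
$$

The event $\mathcal A=\{\sup_{|w|\le\kappa}|\Delta(w)|\le1/\lambda\}$ depends only on $U$, and (20) gives $P(\mathcal A^c)\le m^{0.9}$. Since $D(D(U+w))=U+\Delta(\Delta(w))$,

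$$
|D(D(U+w))-U|\le1/\lambda\qquad\text{on }\mathcal A\cap\{|\Delta(w)|\le\kappa\}. \tag{21}
$$

If $U+W\in B$ and $|\Delta|\le\kappa$, then $|W|\ge0.79\lambda$. If $\mathcal A$ also occurs, then $|W|>\lambda-1/\lambda$ by (21). Thus

$$
P_0(U+W\in B)\le\frac{2m}{\kappa^2}+2m^{0.9}\bar\Phi(0.79\lambda)+2\bar\Phi(\lambda-1/\lambda)\le\frac{Cm}{\lambda^2}.
$$

In particular, $E_0\Delta_1^2\le Cm$.

*Step 2: $t\le\lambda/10$.* Apply (17), with cutoff $2\lambda$, to $\Delta_1^2$ and to $\lambda^2\mathbf 1_B(U+W)$. This gives

$$
E_t\Delta_1^2+\lambda^2P_t(U+W\in B)\le Cme^{2\lambda t}. \tag{22}
$$

By (16) and (22),

$$
r(\psi_1,t)-t^2\le E_t\Delta_1^2+2tm+0.2\,t\lambda P_t(U+W\in B)\le Cme^{2\lambda t}.
$$

The last expression is at most $Cm$ for $t\le1/\lambda$. For $1/\lambda\le t\le\lambda/10$ it is at most $m^{0.6+o(1)}=o(\sqrt m)\,t^2$. This proves (19) in the present range.

*Step 3: $\lambda/10\le t\le\lambda+1$.* Put $T=\Delta_1^2-2t\Delta_1$ and $v=\lambda\varphi(b-t)$. We split $E_tT$ over four disjoint events.

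(a) Suppose that $W>b$. Then $\varepsilon>b-t>\lambda-t$, and

$$
T\le(|\varepsilon|+\lambda)^2-t^2\le2|\varepsilon|(|\varepsilon|+3\lambda).
$$

Since $-1\le b-t\le\lambda$, integration over $\varepsilon>b-t$ gives a contribution of at most $C_0v$.

(b) Suppose that $W\le b$, and that either $U+W\notin B$ or $|\Delta|>\kappa$. In the first case $\Delta_1=\Delta$. In the second, $|\Delta_1|\le11|\Delta|$ and $t\le200|\Delta|$. In both cases $T\le C_1\Delta^2+2t\Delta_-$, where $\Delta_-$ is the negative part.

By monotonicity, $E_t\Delta_-\le E_0\Delta_-\le\sqrt{2m}$. By the likelihood ratio bound and (18), the contribution is at most

$$
2C_1m\frac{\varphi(b-t)}{\varphi(b)}+3t\sqrt m\le\frac{4C_1e^K}{L}\,v+3t\sqrt m .
$$

On the remaining two events, $W\le b$, $U+W\in B$ and $|\Delta|\le\kappa$. There

$$
\Delta_1=0.1W+0.9\Delta,\qquad0.79\lambda\le|W|\le1.01\lambda .
$$

(c) If in addition $W<0$, the contribution is at most $C\lambda^2\bar\Phi(0.79\lambda)\le\sqrt m$.

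(d) If instead $W>0$, then $0.07\lambda\le\Delta_1\le0.11\lambda$. Since $2t\ge0.2\lambda$,

$$
T=-\Delta_1(2t-\Delta_1)\le-\lambda^2/200 .
$$

We need a lower bound for the probability of (d). Let

$$
\mathcal A'=\mathcal A\cap\Big\{\sup_{|w|\le b}|\Delta(w)|\le\kappa\Big\}.
$$

By (18) and (20), $P(\mathcal A')\ge1-m^{0.9}-8\cdot10^4e^K/L$. By (21), event (d) occurs whenever $\mathcal A'$ occurs and $\lambda+1/\lambda<W\le b$. These two events are independent. Since $t\le\lambda+1$, the density of $W$ on this interval is at least

$$
e^{-K/\lambda}\varphi(b-t)\ge\varphi(b-t)/2.
$$

Provided that $P(\mathcal A')\ge1/2$, event (d) thus contributes at most $-(K-1)v/800$.

Now take $K=1+800(C_0+1)$ and $L=e^K\max\{4C_1,\,32\cdot10^4\}$. Then $P(\mathcal A')\ge1/2$, and the multiples of $v$ in (a), (b) and (d) have a nonpositive sum. Hence

$$
E_tT\le4t\sqrt m=o(\sqrt m)\,t^2,
$$

which completes the proof of (19).

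*Step 4: a small linear correction.* Let $\gamma=\sqrt m$ and $\psi=(1-\gamma)\psi_1$. The error of this rule is $(1-\gamma)(\Delta_1-t)+\gamma\varepsilon$, so

$$
r(\psi,t)=(1-\gamma)^2r(\psi_1,t)+2\gamma(1-\gamma)E_t(\varepsilon\Delta_1)+\gamma^2 .
$$

By the Cauchy–Schwarz inequality, $|E_t(\varepsilon\Delta_1)|$ is bounded both by $(E_t\Delta_1^2)^{1/2}$ and by $r(\psi_1,t)^{1/2}\le\lambda+1$. By (22), the first bound is at most $C\gamma$ for $t\le1/\lambda$, and is $o(t^2)$ for $1/\lambda\le t\le\lambda/10$. The second bound is $o(t^2)$ for $t\ge\lambda/10$. Together with (19), this yields

$$
r(\psi,t)\le Cm+\{1-2\gamma+o(\gamma)\}t^2\le Cm+(1-\sqrt m)\,t^2 .\qquad\square
$$

## References

[1] Banerjee, I. and Gurvich, I. (2025). Goggin's corrected Kalman filter: Guarantees and filtering regimes. arXiv:2502.14053.

[2] Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Stat.* **42** 855–903.

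[3] Creal, D., Koopman, S.J. and Lucas, A. (2013). Generalized autoregressive score models with applications. *J. Appl. Econometrics* **28** 777–795.

[4] Donker van Heel, S., Lange, R.-J., van Os, B. and van Dijk, D. (2025). Gradient-based filtering under misspecification: Stability and error bounds. arXiv:2502.05021.

[5] Donoho, D.L., Johnstone, I.M., Hoch, J.C. and Stern, A.S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. Ser. B* **54** 41–81.

[6] Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators. I. The Bayes case. *J. Amer. Statist. Assoc.* **66** 807–815.

[7] Goggin, E.M. (1992). Convergence of filters with applications to the Kalman–Bucy case. *IEEE Trans. Inform. Theory* **38** 1091–1100.

[8] Greenshtein, E., Mantzura, A. and Ritov, Y. (2019). Nonparametric empirical Bayes improvement of shrinkage estimators with applications to time series. *Bernoulli* **25** 3459–3478.

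[9] Hansen, P.R. and Tong, C. (2026). Tweedie's formula and score-driven updating. arXiv:2605.15902.

[10] Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* **6** 695–709.

[11] Kitagawa, G. (1987). Non-Gaussian state-space modeling of nonstationary time series. *J. Amer. Statist. Assoc.* **82** 1032–1041.

[12] Kivinen, J., Smola, A.J. and Williamson, R.C. (2004). Online learning with kernels. *IEEE Trans. Signal Process.* **52** 2165–2176.

[13] Masreliez, C.J. (1975). Approximate non-Gaussian filtering with linear state and observation relations. *IEEE Trans. Automat. Control* **20** 107–110.

[14] Stam, A.J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* **2** 101–112.

[15] Stein, C.M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

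[16] Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the Twentieth International Conference on Machine Learning* 928–936.
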